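# THE MEMORY REQUIRED BY OPTIMAL METHODS FOR THE MINIMIZATION OF CONVEX NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function with Lipschitz constant 1 is to be minimized over the unit ball of $\mathbf R^n$, within accuracy $\varepsilon$, from exact values and subgradients. The algorithm may be randomized. It carries $M$ bits from one evaluation to the next, and computation within a step is not restricted. Put $\Lambda=\ln(1/(\varepsilon\sqrt n))$. The optimal number of evaluations is known to be of order $n\Lambda$. We prove that, for large $n$ and all $\varepsilon\le1/(\sqrt n\ln n)$, the least memory with which this order can be reached is of exact order $n^2\Lambda$. The upper bound comes from a stabilized method of inscribed ellipsoids with randomly rounded cuts. The lower bound is a threshold: with at most $n^2\Lambda/1000$ bits, the number of evaluations exceeds the optimal order by an unbounded factor. For $\varepsilon\le n^{-7/2}$ it is then at least $\mathrm{const}\cdot(n/\ln n)^{5/4}\ln(1/\varepsilon)$.

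## 1. Introduction

Sonnevend [14] showed that the ellipsoid method can be stabilized. His version stores $O(n^2)$ numbers, each within an accuracy polynomial in $\varepsilon$ and $1/n$, where earlier estimations had asked for an accuracy like $\varepsilon^n$. It therefore needs $O(n^2\ln(n/\varepsilon))$ bits, and it makes $O(n^2\ln(1/\varepsilon))$ evaluations. He also looked for essentially faster methods, and proposed to compare methods under equal requirements of memory and stability. This raises the question studied here: how many digits must be kept by a method that is accelerated as far as possible?

The limit of acceleration is known. For $\Lambda=\ln(1/(\varepsilon\sqrt n))\ge1$ the optimal number of evaluations is of order $n\Lambda$, also for randomized methods; see [11], [4] and, for this form, [12]. The order $n\ln(1/\varepsilon)$ is reached by Vaidya's method [16], and Blanchard, Zhang and Jaillet [3] realized it with $O(n^2\ln(1/\varepsilon))$ bits.

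Woodworth and Srebro [17] asked whether so much memory is needed. Marsden, Sharan, Sidford and Valiant [9] proved the first superlinear bound: $n^{5/4-\delta}$ bits are too few. The exponent was raised to $2-\delta$ for deterministic methods in [2], and for randomized methods with quasi-polynomially small $\varepsilon$ by Chen and Peng [6]. It was observed in [3] that the memory side of such bounds can be multiplied by $\ln(1/\varepsilon)$, but the number of evaluations in them does not grow with $\ln(1/\varepsilon)$. The results of [1], [18] concern feasibility problems, whose lower bounds do not transfer to minimization.

The closest work is that of Menart, Nikolov and Shamir [10]. Up to logarithmic factors, they prove that $M$ bits force $n^2/\sqrt M$ evaluations for randomized methods and $\min\{n^{1.6},n^{8/3}M^{-2/3}\}$ for deterministic ones. These bounds lose their force once $M$ reaches $n^2$, that is, at a constant number of bits per matrix entry. For randomized methods they show no jump in the number of evaluations near $M=n^2$.

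We determine the exact order of the memory. In Section 2 we construct a randomized method with $O(n\Lambda)$ evaluations and $O(n^2(\Lambda+\ln\ln n))$ bits (Theorem 1). In Sections 3 and 4 we prove that, for large $n$ and $\Lambda\ge20$, every randomized method with at most $n^2\Lambda/1000$ bits needs
$$\mathrm{const}\cdot n\Lambda\,\frac{\Gamma}{\ln\Gamma}\quad\text{evaluations, where}\quad\Gamma=\min\Big\{\Big(\frac n{\ln n}\Big)^{1/4},\ (\varepsilon\sqrt n)^{-1/12}\Big\}$$
(Theorem 2). This is the main result. It loses no logarithmic factor in the memory, and it has the full factor $\Lambda$ on both sides. It applies as soon as $\varepsilon$ is a sufficiently small multiple of $n^{-1/2}$, which is where cutting planes begin to beat the subgradient method. Section 5 gives the consequences and the limitations.

**Remark.** Several ingredients are borrowed.

- The method of Section 2 is based on the inscribed ellipsoids of [15]. A quadratic regularization, and the replacement of a deleted cut by an affine term, are used in [12].
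- Joining a steep linear-algebraic barrier to a function of Nemirovski type is due to [9]. Forcing a query to correlate with a fresh random vector appears in [6].
- Our auxiliary function $W$ is a version of the wall function of [5], and the nested rescaling goes back to [11].
- Fixing a small set of rows in advance is the cell sampling idea of [13].

The point of our proof is that the wall forces a *constant* correlation with each new direction. A constant correlation is strong enough to survive a union bound over all small sets of rows.

## 2. Description of a stabilized method with short words and an error estimation for it

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $G$ is the unit ball. Let $F_n$ be the class of convex functions $f:\mathbf R^n\to\mathbf R$ with Lipschitz constant 1 and $|f(0)|\le1$. Put
$$f^*=\min_Gf,\qquad\Lambda=\ln\frac1{\varepsilon\sqrt n}.\tag{2.1}$$
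An *oracle* for $f$ is a fixed map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$.

An *$(M,Q)$-algorithm* has a random element $\omega$, independent of $f$, and states $\sigma_1,\dots,\sigma_{Q+1}\in\{0,1\}^M$. The state $\sigma_1$ depends only on $\omega$, and
$$x_t=X_t(\sigma_t,\omega),\qquad\sigma_{t+1}=S_t(\sigma_t,f(x_t),g(x_t),\omega).\tag{2.2}$$
The points $x_1,\dots,x_Q$ are the queries and $x_{Q+1}\in G$ is the output. The maps $X_t,S_t$ are Borel and otherwise arbitrary; they may depend on $n$ and $\varepsilon$. Thus neither $\omega$ nor the step number counts as memory.

The algorithm *succeeds with probability $p$* if $f(x_{Q+1})-f^*\le\varepsilon$ holds with probability at least $p$, for every $f\in F_n$ and every oracle.

**Theorem 1.** *Let $n\ge3$ and $\Lambda\ge1$. There is an $(M,Q)$-algorithm, with queries in $G$, which succeeds with probability $1-1/n$ and has*
$$Q=O(n\Lambda),\qquad M=O\big(n^2(\Lambda+\ln\ln n)\big).$$
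*There is a deterministic one with $Q=O(n\Lambda)$ and $M=O(n^2(\Lambda+\ln n))$. All constants are absolute.*

We shall reach the accuracy $4\varepsilon$; replacing $\varepsilon$ by $\varepsilon/4$ then gives the theorem.

The state contains a list of halfspaces $\langle a_i,x\rangle\le b_i$ and an affine function $\ell$. At the start the list is empty and $\ell=0$. For a nondegenerate ellipsoid $c+AG$ put
$$\Psi(c,A)=\ln|\det A|-\frac n2\big(\|c\|^2+\|A\|_F^2\big)+\ell(c).\tag{2.3}$$
This depends only on the ellipsoid. Let $\Phi$ be the maximum of $\Psi$ over the ellipsoids that lie in all halfspaces of the list. The quadratic term keeps the optimal ellipsoid bounded, as the intersections with a ball do in [14].

**Lemma 1.** *Suppose that all $a_i\ne0$ and that the halfspaces have a common interior point. Then $\Phi$ is attained by a unique ellipsoid $c_0+A_0G$, where $A_0$ is positive definite. Put $u_i=A_0a_i/\|A_0a_i\|$. There are numbers $p_i\ge0$, which vanish unless this ellipsoid touches the $i$-th hyperplane, such that*
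$$\sum_ip_iu_iu_i^T+nA_0^2=I.\tag{2.4}$$
*Every ellipsoid has the form $c+AG$ with $c=c_0+A_0d$, $A=A_0X$ and $X$ positive definite, and*
$$\Phi-\Psi(c,A)=D(X)+\frac n2\big(\|A_0d\|^2+\|A_0(X-I)\|_F^2\big)+\sum_ip_is_i.\tag{2.5}$$
*Here $D(X)=\operatorname{tr}X-n-\ln\det X\ge0$ and $s_i=1-\langle u_i,d\rangle-\langle u_i,Xu_i\rangle$. If $p_i>0$ and the ellipsoid lies in the $i$-th halfspace, then $s_i\ge0$.*

*Proof.* On positive definite $A$ the function $\Psi$ is strictly concave. It tends to $-\infty$ at infinity and at singular $A$. The constraints $\langle a_i,c\rangle+\|Aa_i\|\le b_i$ are convex. This gives existence and uniqueness.

The representation by $(d,X)$ follows from the polar decomposition. In these variables $\Psi$ is again concave, its constrained maximum is at $(0,I)$, and a constraint that is active there reads
$$\langle u_i,d\rangle+\|Xu_i\|\le1.$$
This implies $s_i\ge0$. Slater's condition holds, so there are Kuhn–Tucker multipliers $p_i$. The condition for $X$ is (2.4), and the condition for $d$ says that the gradient of $\Psi$ in $d$ equals $\sum p_iu_i$. Expanding the quadratic part of $\Psi$ at $(0,I)$, and writing $\ln\det X=\operatorname{tr}(X-I)-D(X)$, we obtain (2.5). □

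**Lemma 2.** *Add a halfspace $\langle a,x\rangle\le b$ with $a\ne0$ and $b\le\langle a,c_0\rangle$. Then $\Phi$ decreases by at least $\kappa=1/100$.*

*Proof.* Suppose that an ellipsoid lies in all halfspaces, including the new one, and that $\Phi-\Psi\le\kappa$. Then each term in (2.5) is at most $\kappa$.

From $D(X)\le\kappa$ we see that the eigenvalues $\lambda$ of $X$ lie in $[0.85,1.15]$. There $\lambda-1-\ln\lambda\ge(\lambda-1)^2/3$, so $\|X-I\|_F^2\le3\kappa$. Put $e_i=\langle u_i,(X-I)u_i\rangle$. By (2.4),
$$\sum p_ie_i^2\le\sum p_i\|(X-I)u_i\|^2\le3\kappa.$$
We have $\langle u_i,d\rangle=-s_i-e_i$, and $0\le s_i\le\|d\|+0.15$ whenever $p_i>0$. Hence, by (2.4) again,
$$\|d\|^2=\sum p_i\langle u_i,d\rangle^2+n\|A_0d\|^2\le2\kappa(\|d\|+0.15)+6\kappa+2\kappa.$$
It follows that $\|d\|\le0.3$.

On the other hand, with $u=A_0a/\|A_0a\|$ the new constraint gives $\langle u,d\rangle+\|Xu\|\le0$. Thus $\|d\|\ge0.85$, a contradiction. □

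**Lemma 3.** *Suppose that $p_i\le10^{-3}$ and $\|a_i\|\le2$. Let $\bar\mu$ be $\mu=p_i/\|A_0a_i\|$ rounded down to a multiple of $1/100$. Delete the $i$-th halfspace and add $\bar\mu(b_i-\langle a_i,\cdot\rangle)$ to $\ell$. Then $\Phi$ increases by at most $1/200$.*

*Proof.* Take an ellipsoid that lies in the remaining halfspaces. We have $\mu(b_i-\langle a_i,c\rangle)=p_i(1-\langle u_i,d\rangle)$. By (2.5),
$$\Psi(c,A)+\mu(b_i-\langle a_i,c\rangle)\le\Phi-D(X)+p_i\langle u_i,Xu_i\rangle-\frac n2\|c-c_0\|^2.$$
Considering the largest eigenvalue of $X$, we get
$$p_i\langle u_i,Xu_i\rangle-D(X)\le\max_{\lambda>0}\,(p_i\lambda-\lambda+1+\ln\lambda)=-\ln(1-p_i).$$
Since $\langle a_i,c_0\rangle\le b_i$, replacing $\mu$ by $\bar\mu$ adds at most
$$\frac{2\|c-c_0\|}{100}\le\frac n2\|c-c_0\|^2+2\cdot10^{-4}.$$
The total increase is less than $1/200$. □

**The algorithm.** Put $Q=\lfloor800n\Lambda\rfloor+1$ and $h=\varepsilon/\big(4\sqrt{\Lambda\ln(nQ)}\big)$. Each of the $Q$ steps consists of four operations.

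1. Compute the centre $c$ of the optimal ellipsoid. If $c\in G$, evaluate $f(c)$ and $g=g(c)$. Otherwise put $g=c/\|c\|$.
2. If $c\in G$, round $f(c)$ down to a multiple of $\varepsilon$. If this is the least value so far, store it together with a point of $G$ within distance $\varepsilon$ of $c$. This point is the *record*.
3. Round the coordinates of $g$ to neighbouring multiples of $h$, independently and without bias, and call the result $a$. Let $b$ be $\langle a,c\rangle$ rounded down to a multiple of $\varepsilon/8$. Add $\langle a,x\rangle\le b$ to the list.
4. If the list now has more than $1000n$ members, apply Lemma 3 to the one with the least $p_i$. This is possible because $\sum p_i\le n$ by (2.4), and $\|a\|\le1+h\sqrt n\le2$.

The output is the record, which is initially $0$. If the hypothesis of Lemma 1 fails, or a number leaves the range established below, the algorithm keeps its record and does nothing more.

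*Proof of Theorem 1.* Let $x^*$ minimize $f$ over $G$, and put $x^\circ=(1-\varepsilon)x^*$. Call $c$ *good* if $c\in G$ and $f(c)\le f^*+2\varepsilon$. Once a good centre has occurred, the error of the record is at most $4\varepsilon$. If $c$ is not good, then in both cases of operation 1
$$\langle g,x^\circ-c\rangle<-\varepsilon.\tag{2.6}$$

Call a cut *valid* if $b-\langle a,x^\circ\rangle\ge3\varepsilon/8$. A valid cut contains the ball $x^\circ+(\varepsilon/8)G$. Suppose that the first $t$ cuts are valid, and let $c$ be the next centre.

Initially $\Phi=-\frac n2\ln n-\frac n2$. By Lemmas 2 and 3 it has since decreased by at least $t/200$. Applying (2.5) to the ball $x^\circ+(\varepsilon/8)G$, we obtain
$$\frac t{200}+\ell(x^\circ)+\frac n2\|c-x^\circ\|^2\le n(\Lambda+\ln8)+\frac{n^2\varepsilon^2}{128}\le4n\Lambda.\tag{2.7}$$
Also
$$\ell(x^\circ)\ge\frac{3\varepsilon}8\sum\bar\mu\ge0,\tag{2.8}$$
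where the sum runs over the deletions. Hence $t<Q$ and $\|c-x^\circ\|^2\le8\Lambda$.

By Hoeffding's inequality, the conditional probability of $\langle a-g,x^\circ-c\rangle>\varepsilon/2$ is at most
$$\exp\Big(-\frac{\varepsilon^2}{16h^2\Lambda}\Big)=\frac1{nQ}.$$
Outside this event, (2.6) shows that either $c$ is good or the next cut is valid. The $Q$ cuts cannot all be valid. Therefore, with probability at least $1-1/n$, a good centre occurs while all earlier cuts are valid.

It remains to count the bits needed up to that moment. Each $a/h$ is an integer vector whose $l_1$-norm is at most $nZ$, where $Z=2/(h\sqrt n)$. There are at most $(2e(Z+1))^n$ such vectors, and $\ln Z=O(\Lambda+\ln\ln n)$. So the $O(n)$ normals take $O(n^2(\Lambda+\ln\ln n))$ bits.

The offsets $b_i$, the record and the coefficients of $\ell$ are $O(n)$ further numbers. By (2.7) and (2.8) they are bounded by a polynomial in $n$ and $1/\varepsilon$, and they lie on grids whose inverse mesh is bounded in the same way. They take $O(n(\Lambda+\ln n))$ bits. The centre is a function of the state and is not stored.

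For the deterministic version take $h=\varepsilon/(6\sqrt{n\Lambda})$ and round in any way. Then $\langle a-g,x^\circ-c\rangle\le h\sqrt{8n\Lambda}<\varepsilon/2$ always, and $\ln Z=O(\Lambda+\ln n)$. □

## 3. The lower bound and the construction of the test functions

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\Lambda\ge20$, and put*
$$\Gamma=\min\{(n/\ln n)^{1/4},\ e^{\Lambda/12}\}.$$
*If an $(M,Q)$-algorithm succeeds with probability $1/n$ and $M\le n^2\Lambda/1000$, then*
$$Q\ge10^{-7}\,n\Lambda\,\frac{\Gamma}{\ln\Gamma}.\tag{3.1}$$
*This holds even if queries are allowed anywhere in $\mathbf R^n$, and $f$ is known to have its global minimum in $G$, with $f^*=0$.*

From now on $n$ is large. We put
$$m=\lfloor n/2\rfloor,\qquad N=\lfloor\Gamma/5\rfloor,\qquad\tau=\frac1{4N^2},\qquad K=100N^3,$$
$$J=\Big\lfloor\frac{\Lambda}{4\ln K}\Big\rfloor,\qquad\eta=\frac{e^{-\Lambda/2}}{\sqrt n},\qquad q=\Big\lfloor\frac m{2000}\Big\rfloor.$$
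Then $N\ge1$ and $\ln K\le3\ln\Gamma\le\Lambda/4$, so $J\ge1$. Moreover,
$$N\le m^{1/4},\qquad\tau^2\ge\frac{16\ln m}m,\qquad\eta K^{-2J}\ge\varepsilon.\tag{3.2}$$
Since $J\ge\Lambda/(24\ln\Gamma)$, $N\ge\Gamma/10$ and $q\ge n/4100$, it is enough to prove that $Q\ge JNq/2$.

The test function has $J$ levels, each with $N$ stages. We shall show that a stage almost always costs $q$ evaluations.

**One level.** Let $v_1,\dots,v_N$ be orthonormal in $\mathbf R^m$. For $1\le s,t\le N$ define
$$P_s(\xi)=3(N+1-s)-\langle v_s,\xi\rangle,$$
$$W_t(\xi)=\max\{\langle w,\xi\rangle:\ \|w\|\le1,\ |\langle w,v_s\rangle|\le\tau\text{ for all }s\le t\},$$
$$H_t(\xi)=\max\{3N(W_t(\xi)-2),\ P_1(\xi),\dots,P_t(\xi)\}.\tag{3.3}$$
The function $H_t$ is convex and $3N$-Lipschitz, and it depends only on $v_1,\dots,v_t$. Its first term is called the *wall*.

Let $r_t(\xi)$ be the component of $\xi$ orthogonal to $v_1,\dots,v_t$. Taking $w=r_t/\|r_t\|$ and $w=\tau\xi/\|\xi\|$, we find
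$$W_t(\xi)\ge\|r_t(\xi)\|,\qquad W_t(\xi)\ge\tau\|\xi\|.\tag{3.4}$$
At the point $v^*=4N(v_1+\dots+v_N)$ we have $W_N(v^*)\le4N^2\tau=1$. Therefore
$$H_N(v^*)\le-N,\qquad\|v^*\|=4N^{3/2}.\tag{3.5}$$

**The whole function.** Choose $J$ independent, uniformly distributed orthonormal systems. Denote the corresponding objects by $H^{(j)}_t$ and $v^*_j$. Put
$$y_1=0,\qquad y_{j+1}=y_j+K^{-j}v_j^*,\qquad\theta_j=\eta K^{-2j},$$
$$\varphi_j(y)=\theta_j\,H_N^{(j)}\big(K^j(y-y_j)\big).$$
Independently, choose an $m\times m$ matrix $B$ with independent normal entries of mean 0 and variance $1/m$.

Write $x=(y,z)$ with $y,z\in\mathbf R^m$; if $n$ is odd, the last coordinate is ignored. Define
$$F_0(x)=\tfrac14\|z-By\|_\infty,\qquad F_j(x)=\max\{F_{j-1}(x),\varphi_j(y)\},\qquad f=F_J.\tag{3.6}$$

We order the pieces of this maximum as follows. First come the $2m$ linear pieces of $F_0$, two for each row of $B$. Then come the wall and $P_1,\dots,P_N$ of level 1, then those of level 2, and so on.

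The oracle returns $f(x)$ and a subgradient of the first piece that attains the maximum. For a wall it uses the maximizer $w$ of least norm. The same rule defines an oracle for any maximum of fewer pieces.

**Lemma 4.** *Put $\bar y=y_{J+1}$. Then $\varphi_j(\bar y)<0$ for all $j$, and $f$ has global minimum $0$ at $(\bar y,B\bar y)$. If $\|B\|\le3$, then this point lies in $G$ and $f\in F_n$.*

*Proof.* We have
$$\|K^j(\bar y-y_j)-v_j^*\|\le4N^{3/2}\sum_{i\ge1}K^{-i}\le\frac1{12}.\tag{3.7}$$
By (3.5), $\varphi_j(\bar y)\le\theta_j(-N+N/4)<0$. Since $F_0\ge0$, the first assertion follows.

The same sum shows that $\|\bar y\|\le1/12$. If $\|B\|\le3$, then $F_0$ has Lipschitz constant at most $\sqrt{10}/4$. The function $\varphi_j$ has Lipschitz constant $3N\eta K^{-j}\le1$. Finally, $0\le f(0)\le\|(\bar y,B\bar y)\|\le1$. □

The next two lemmas say that the later parts of $f$ cannot be seen too early.

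**Lemma 5.** *If $j\ge1$ and $F_j(x)>\theta_j$, then the oracles of $f$ and $F_j$ give the same answer at $x$.*

*Proof.* Write $F_j(x)=\rho\theta_j$ with $\rho>1$, and put $\xi=K^j(y-y_j)$. By (3.4), $3N(\tau\|\xi\|-2)\le\rho$, so $\|\xi\|\le10N^2\rho$. By (3.5) and (3.7),
$$K^j\|y-\bar y\|\le15N^2\rho.$$
For $i>j$, Lemma 4 gives
$$\varphi_i(y)\le3N\eta K^{-j-1}\|y-\bar y\|\le\frac{45N^3}K\,\rho\theta_j<F_j(x).\qquad\square$$

Now fix a level $j$. We write $\xi=K^j(y-y_j)$, and $v_1,\dots,v_N$ for the system of this level. Define
$$F_{j,t}(x)=\max\{F_{j-1}(x),\ \theta_jH^{(j)}_t(\xi)\}.$$
We say that $x$ *passes stage $t$* if
$$F_{j,t}(x)\le\theta_j\big(3(N-t)+1\big).$$
By (3.3), (3.4) and (3.6), such a point satisfies
$$\langle v_t,\xi\rangle\ge2,\qquad\|r_t(\xi)\|\le3,\qquad\|z-By\|_\infty\le\tfrac18\eta K^{-j}.\tag{3.8}$$

Let $w$ be the maximizer of least norm in $W_t(\xi)$. We call $x$ *regular at stage $t$* if
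$$|\langle v_s,w\rangle|\le\tau\quad\text{and}\quad|\langle v_s,r_t(\xi)\rangle|\le\tau\|r_t(\xi)\|\qquad\text{for all }s>t.\tag{3.9}$$

**Lemma 6.** *Suppose that $x$ is regular at stage $t$ and does not pass this stage. Then $F_j(x)>\theta_j$, and the oracles of $f$ and $F_{j,t}$ give the same answer at $x$.*

*Proof.* By (3.9), $w$ is admissible for $W_N$. Hence $W_N(\xi)=W_t(\xi)$, with the same maximizer of least norm.

Write $r=r_t(\xi)$. For $s>t$ we have $P_s(\xi)\le3(N-t)+\tau\|r\|$. There are two cases.

- If $\|r\|\le4$, then $P_s(\xi)\le3(N-t)+1<F_{j,t}(x)/\theta_j$.
- If $\|r\|>4$, then $P_s(\xi)\le3N(\|r\|-2)$, which by (3.4) does not exceed the wall.

Thus $F_j$ and $F_{j,t}$ have the same value at $x$ and the same first maximal piece. This value exceeds $\theta_j$, so Lemma 5 applies. □

## 4. Estimation of the number of evaluations

We use three standard inequalities [7], [8]. Let $v$ be uniform on the unit sphere of $\mathbf R^d$, let $\|e\|\le1$, and let $\psi$ be 1-Lipschitz. For $s>0$,
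$$\mathbf P(|\langle v,e\rangle|>s)\le2e^{-ds^2/2},\qquad\mathbf P\big(\psi(v)>\mathbf E\psi(v)+s\big)\le e^{-(d-2)s^2/2}.\tag{4.1}$$
Moreover,
$$\mathbf P(\|B\|>3)\le e^{-m/2}.\tag{4.2}$$

Fix an $(M,Q)$-algorithm with
$$M\le n^2\Lambda/1000,\qquad Q<JNq/2.\tag{4.3}$$
We regard its output as query number $Q+1$. A *configuration* is a pair consisting of a step number and a state. Given $\omega$, it determines the next query. There are at most $(Q+1)2^M$ configurations.

Let $T_0=1$. For $j\ge1$ let $T_j$ be the number of the first query with $F_j(x)\le\theta_j$, and put $T_j=\infty$ if there is none. Then $T_0\le T_1\le\dots\le T_J$.

By Lemma 5, all queries before $T_j$ are answered by the oracle of $F_j$. Hence $T_j$, and the configuration at that step, depend only on $\omega$, $B$ and the first $j$ systems.

**The model run of level $j$.** Suppose that $T_{j-1}<\infty$. The model run starts at stage 1, from the configuration of step $T_{j-1}$. At stage $t$ it examines the current query.

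- If the query passes stage $t$, the run moves to stage $t+1$ with the same configuration. If $t=N$, it ends.
- Otherwise the query is answered by the oracle of $F_{j,t}$, and the algorithm makes its next step.

The run also ends when it has given $Nq$ answers, or has answered query $Q+1$.

Everything that happens in the model run up to the end of stage $t$ is a function of $\omega$, $B$, the first $j-1$ systems and $v_1,\dots,v_t$.

**Lemma 7.** *For every $j$ and $t$, the probability that the model run enters stage $t$ and passes it after fewer than $q$ answers in this stage is at most $2e^{-m/500}$.*

*Proof.* Condition on $\omega$, the first $j-1$ systems and $v_1,\dots,v_{t-1}$. Let $V$ be the span of $v_1,\dots,v_{t-1}$. The matrix $B$ keeps its distribution. The vector $v=v_t$ is independent of $B$ and uniform on the unit sphere of $V^\perp$. The configuration at which stage $t$ begins, if it does, is a function $\gamma(B)$ of $B$ alone.

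*Step 1: runs that see only prescribed rows.* Consider a triple $\alpha=(\gamma,S,i)$, where $\gamma$ is any configuration, $S$ is a set of $q$ row indices, and $0\le i<q$.

Start the algorithm from $\gamma$. Answer it by the oracle of $F_{j,t}$, but with the rows outside $S$ removed from $F_0$. Let $x_\alpha(v)$ be the query reached after $i$ answers; if the algorithm ends sooner, put $x_\alpha(v)=0$. This point depends on $B$ only through the rows in $S$. Define
$$\pi_\alpha(B)=\mathbf P_v\big(x_\alpha(v)\text{ satisfies (3.8)}\big),$$
where (3.8) refers to all rows of $B$.

Suppose that the model run passes stage $t$ after $i<q$ answers. These answers use at most $i$ rows. Removing pieces that were not returned does not change the first maximal piece. So the passing query equals $x_\alpha(v)$ for $\alpha=(\gamma(B),S,i)$, where $S$ is any $q$-set containing the rows used. For given $B$, the probability in question is therefore at most
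$$\sum_{S,\,i}\pi_{(\gamma(B),S,i)}(B).\tag{4.4}$$

*Step 2: one triple is very unlikely to be useful.* Put $k=\lfloor m/100\rfloor$ and $\delta=e^{-m/150}$. We claim that, for each fixed $\alpha$,
$$\mathbf P_B(\pi_\alpha(B)>2\delta)\le\delta^{-k}\,e^{-k(m-q)\Lambda/2}.\tag{4.5}$$

Fix the rows in $S$. Take independent copies $v^1,\dots,v^k$ of $v$, and write $x_\alpha(v^l)=(y^l,z^l)$. Let $\Pi_l$ be the orthogonal projection onto
$$U_l=V+\operatorname{span}\{y_j,y^1,\dots,y^{l-1}\}.$$
Let $\mathcal A$ be the event that, for every $l\le k$, the point $(y^l,z^l)$ satisfies (3.8) with $v_t=v^l$, and $\|\Pi_lv^l\|\le1/4$. We estimate its probability in two ways.

First fix $B$. Given $v^1,\dots,v^{l-1}$, the vector $\Pi_lv^l$ is the projection of $v^l$ onto a fixed subspace of $V^\perp$ of dimension at most $k$. Since $\dim V^\perp-2\ge0.9m$, its expected norm is less than $1/8$. By (4.1), its norm exceeds $1/4$ with probability at most $\delta$. Consequently,
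$$\pi_\alpha(B)>2\delta\quad\text{implies}\quad\mathbf P_{v^1,\dots,v^k}(\mathcal A)\ge\delta^k.\tag{4.6}$$

Now fix $v^1,\dots,v^k$ instead. The points $(y^l,z^l)$ are then fixed. So are all conditions in $\mathcal A$ except those on $z^l-By^l$, and we may assume that they hold. By (3.8), the vector $\xi^l=K^j(y^l-y_j)$ has the form
$$\xi^l=(\text{a vector of }V)+av^l+r,\qquad a\ge2,\quad r\perp v^l,\quad\|r\|\le3.$$
The vector $u=v^l-\Pi_lv^l$ is orthogonal to $U_l$ and has norm at most 1. Furthermore,
$$\langle u,\xi^l\rangle=a-\langle\Pi_lv^l,\ av^l+r\rangle\ge a-\frac{a+3}4\ge\frac34.$$
Since $y_j\in U_l$, the distance of $y^l$ from the span of $y^1,\dots,y^{l-1}$ is at least $\frac34K^{-j}$.

Let $b$ be a row of $B$ outside $S$. Given $\langle b,y^1\rangle,\dots,\langle b,y^{l-1}\rangle$, the variable $\langle b,y^l\rangle$ is normal, with standard deviation at least $\frac34K^{-j}/\sqrt m$. The event $\mathcal A$ requires it to lie in a fixed interval of length $\frac14\eta K^{-j}$. This has conditional probability at most $\eta\sqrt m\le e^{-\Lambda/2}$. The $m-q$ rows outside $S$ are independent, so
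$$\mathbf P_B(\mathcal A)\le e^{-k(m-q)\Lambda/2}.$$
Together with (4.6) and Fubini's theorem, this proves (4.5).

*Step 3: all triples.* There are at most $(Q+1)\,2^M\,2^m\,q$ triples. For large $n$,
$$M\ln2\le0.0029\,m^2\Lambda,\qquad\frac{k(m-q)}2\ge0.0049\,m^2,\qquad k\ln\frac1\delta\le0.0001\,m^2.$$
Also $Q+1\le m^2\Lambda$ by (4.3). Hence, outside a set of matrices of probability at most $e^{-m}$, we have $\pi_\alpha(B)\le2\delta$ for all triples at once.

For these matrices, the sum (4.4) is at most
$$2\delta\,q\binom mq\le2m\exp\Big(\frac m{2000}\ln(2000e)-\frac m{150}\Big)\le e^{-m/500}.\qquad\square$$

Call level $j$ *short* if $T_j<\infty$ and $T_j-T_{j-1}<Nq$.

**Lemma 8.** *Each level is short with probability at most $m^{-2}$.*

*Proof.* Given $\omega$, $B$, the first $j-1$ systems and $v_1,\dots,v_t$, the queries answered at stage $t$ of the model run are determined. So are the vectors $w$ and $r_t(\xi)$ belonging to them.

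Each $v_s$ with $s>t$ is uniform on the unit sphere of a space of dimension at least $m/2$. By (4.1) and (3.2), each inequality in (3.9) fails with probability at most $2m^{-4}$. There are $N$ stages, at most $Nq$ answers in a stage, and at most $2N$ inequalities for each answer. Thus all answered queries are regular, except with probability at most
$$4N^3q\,m^{-4}\le4m^{-9/4}.$$
By Lemma 7, no stage is passed after fewer than $q$ answers, except with probability at most $2Ne^{-m/500}$. For large $n$ the two exceptional probabilities add up to at most $m^{-2}$.

Suppose that $T_{j-1}<\infty$ and neither exception occurs. By Lemma 6 and induction, the model run coincides with the true run, and $F_j>\theta_j$ at every query that it answers. It either gives $Nq$ answers or answers query $Q+1$. In the first case $T_j\ge T_{j-1}+Nq$, and in the second $T_j=\infty$. □

*Proof of Theorem 2.* Assume (4.3). If $f(x_{Q+1})\le\varepsilon$, then $T_J\le Q+1$, because $\varepsilon\le\theta_J$ by (3.2). In that case
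$$\sum_{j=1}^J(T_j-T_{j-1})\le Q<\frac{JNq}2,$$
so more than $J/2$ levels are short. By Lemma 8 and Markov's inequality, this has probability at most $2m^{-2}$.

On the other hand, by Lemma 4 and (4.2), an algorithm that succeeds with probability $1/n$ achieves $f(x_{Q+1})\le\varepsilon$ with probability at least $(1-e^{-m/2})/n$. For large $n$ this exceeds $2m^{-2}$. Hence $Q\ge JNq/2$, and (3.1) follows. □

## 5. Consequences for the acceleration of the ellipsoid method

**Theorem 3.** *There are absolute constants $C_0$, $C_1$ and $c_0>0$ such that the following statements hold for algorithms that succeed with probability $2/3$.*

*(a) Let $C\ge C_0$, let $n$ be large enough in terms of $C$, and let $\varepsilon\le1/(\sqrt n\ln n)$. The least $M$ for which there is an algorithm with $Q\le Cn\Lambda$ satisfies*
$$\frac{n^2\Lambda}{1000}\le M\le C_1n^2\Lambda.$$

*(b) Let $n$ be large and $\varepsilon\le n^{-7/2}$. Every algorithm with $M\le c_0n^2\ln(1/\varepsilon)$ has*
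$$Q\ge c_0\Big(\frac n{\ln n}\Big)^{5/4}\ln\frac1\varepsilon.$$

*Proof.* In (a) we have $\Lambda\ge\ln\ln n$, so Theorem 1 gives the upper bound. For large $n$ we also have $\Lambda\ge20$ and $\Gamma\ge(\ln n)^{1/12}$. Then the right hand side of (3.1) exceeds $Cn\Lambda$, which gives the lower bound.

In (b) we have $\Lambda\ge\frac67\ln(1/\varepsilon)$ and $e^{\Lambda/12}\ge n^{1/4}$. Hence $\Gamma=(n/\ln n)^{1/4}$, and Theorem 2 applies. □

Suppose now that $\varepsilon\le n^{-1/2-\delta}$ for a fixed $\delta>0$. Then $\Lambda$ has the same order as $\ln(n/\varepsilon)$. Consider a method which, like that of [14], stores $O(n^2)$ numbers. By Theorem 3, it can have the optimal order of evaluations only if these numbers carry, on average, at least a constant multiple of $\ln(n/\varepsilon)$ bits. This is the word length of the stabilized ellipsoid method. Neither randomization nor any use of the function values can shorten it by more than a constant factor.

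Nearer to $\varepsilon=n^{-1/2}$, Theorem 1 shows that random rounding does permit shorter words.

We finish with the limits of these results.

- The bound (3.1) is at most of order $n^{5/4}\Lambda$. It therefore says nothing about the memory of methods as slow as the ellipsoid method itself.
- We do not claim that the exponent $5/4$ is sharp. It comes from the condition $4N^2\tau\le1$ used in (3.5). At polynomially small $\varepsilon$, the bounds of [10] give larger exponents for randomized methods with memory well below $n^{3/2}$, and for deterministic methods with memory below $n^2$.
- When $\Lambda$ is much smaller than $\ln\ln n$, the two memory bounds differ by the term $n^2\ln\ln n$ of Theorem 1.
- Theorem 1 counts only the information carried between evaluations. We have not estimated the arithmetic or the temporary storage needed to maximize (2.3). The lower bound holds with these resources unlimited.
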